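\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\spn}{\mathrm{sp}}

\title{Adaptive Multipliers for Robust Constrained Reinforcement Learning:\\ A Sharp Duality Gap and Optimal Polynomial-Time Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

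\begin{document}
\maketitle

\begin{abstract}
Robust constrained reinforcement learning (RL) asks for one policy that earns high reward and meets its constraints in every model of an uncertainty set. Strong duality can fail for this problem, and we determine by how much. Consider $m$ reward functions, discount factor $\gamma$, an uncertainty set of diameter $c$, and optimal value functions of span at most $B$. We prove that the normalized gap between the best history-dependent policy and the dual problem, which solves one robust MDP per multiplier, is at most a constant times
\[
\rho=\min\Big\{1,\ \frac{c}{1-\gamma},\ \sqrt{cB},\ \big((1-\gamma)B\ln m\big)^{1/3}\Big\}.
\]
This order is exact once $m$ exceeds a fixed polynomial in $1/\rho$. Without any restriction on $m$, the worst-case gap vanishes if and only if $\rho$ does. We attain error $O(\rho)$ in polynomial time for any number of constraints. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm improves the exponent of any of the three nontrivial terms. For average rewards with bounded span, strong duality holds exactly, however large the uncertainty set is.
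\end{abstract}

\section{Introduction}
A controller trained in a simulator is usually deployed in a somewhat different environment, where it must still respect limits on energy, wear or risk. Robust constrained RL models this situation. The transition kernel is only known to lie in an uncertainty set, and the objective and each constraint are evaluated in their own worst case.

When the kernel is known, constraints can be priced. One adds them to the reward with suitable multipliers and solves an ordinary Markov decision process (MDP) \citep{altman}. \citet{ma} showed with a two-state example that strong duality can fail under uncertainty, and they left open when it holds. We study a quantitative form of their question:
\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q1:} How large can the duality gap of robust constrained RL be, and when does it vanish?}\end{minipage}\end{center}
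Our answer uses the discount factor $\gamma$, the uncertainty diameter $c$, the number $m$ of reward functions, and the span $B$. The span measures how much total reward an optimal agent loses by starting in a bad state. We find that \textbf{with bounded span, a policy with memory closes the gap as the horizon grows, for uncertainty sets of any size}. The worst-case rate is the cube root of $(1-\gamma)B\ln m$.

\citet{ma} also proposed a primal-only method, RRPO. With values normalized to $[0,1]$, its guarantee has a residual error proportional to $c/(1-\gamma)$. The guarantee is therefore vacuous at long horizons, and, as they observe, solving the nominal problem gives a comparable one. This leads to a second question:
\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q2:} What is the smallest residual error that a polynomial-time algorithm can guarantee?}\end{minipage}\end{center}
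Both questions are answered by the quantity
\begin{equation}\label{eq:rho}
\rho:=\min\Big\{1,\ \frac{c}{1-\gamma},\ \sqrt{cB},\ \big((1-\gamma)B\ln m\big)^{1/3}\Big\}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item \textbf{The Order of the Duality Gap:} In Section~\ref{sec:gap} we show that the gap is always $O(\rho)$ and can be $\Omega(\rho)$ with polynomially many constraints. The cube root is already necessary for one constraint. This gives a necessary and sufficient condition on $(\gamma,c,B,m)$ for the worst-case gap to vanish.
\item \textbf{A Polynomial-Time Algorithm:} In Section~\ref{sec:alg} we achieve error $O(\rho)$ using only unconstrained robust planning and linear programming. The guarantee is relative to all history-dependent policies and needs no Slater condition. For average rewards the method is exactly feasible and exactly optimal.
\item \textbf{A Matching Computational Barrier:} Theorem~\ref{thm:hard} shows that replacing any nontrivial term of \eqref{eq:rho} by its $(1+\delta)$-th power would imply $\mathsf{NP}=\mathsf{RP}$. This holds even if the algorithm may use memory and only has to compete with stationary policies.
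\end{enumerate}

\subsection{Related Work}
\paragraph{Robust Constrained RL}
\citet{wang} study a robust primal-dual method, and \citet{zhang} obtain strong duality by passing to mixtures of policies. The global guarantee claimed by \citet{kit25} relied on a subgradient dominance property that \citet{kit26} refuted. The latter also prove that feasibility over stationary policies is NP-hard. Our hardness result allows arbitrary output policies and locates the accuracy at which hardness begins. \citet{ganguly} show that Markov policies can be suboptimal. They give a sample complexity bound for one constraint, relative to policies that meet it on every trajectory.

\paragraph{Approachability}
Our main algorithm builds on the approachability method of \citet{blackwell}, in the no-regret form of \citet{abernethy}. The closest earlier results are those of \citet{shimkin} and \citet{milman}, who extend approachability to stochastic games by playing scalarized games in successive periods. The qualitative part of our average-reward corollary is a form of their principle. \citet{miryoosefi} and \citet{yu21} apply approachability across episodes of RL. Our moving target is in the spirit of \citet{bernstein}, and holding decisions fixed over blocks is a standard device \citep{arora}. What is new here is the exact order of the gap and the proof that efficient algorithms cannot improve its exponents.

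\paragraph{Long Horizons and Lower Bounds}
Average-reward duality has been studied for robust MDPs without constraints \citep{gpv} and for constrained MDPs without robustness \citep{yu26}. We compare different horizons through the span, as in \citet{wwy}. Our lower bounds treat the index of a reward as a hidden type that is revealed slowly, an idea from \citet{aumann}. The one-constraint example is also related to random-walk lower bounds for learning with switching costs \citep{cesa}.

\section{Preliminaries and Problem Formulation}
\subsection{Robust MDPs}
Let $\calS$ and $\calA$ be finite state and action spaces, let $\mu$ be the initial distribution, and write $\beta:=1-\gamma\in(0,1]$. The uncertainty set is $\calP=\times_s\calP_s$, where each $\calP_s\subset\Delta(\calS)^{\calA}$ is compact and convex. It contains a nominal model $P_0$. This covers $s$-rectangular and $(s,a)$-rectangular sets.

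A policy may be randomized and may depend on the whole history. Its normalized robust value for a reward $r$ is
\[
V_r^\pi(\mu):=\inf\ \EE\Big[\beta\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big],\qquad s_0\sim\mu .
\]
The infimum has two standard meanings. A \emph{static} nature fixes one $P\in\calP$, as in \citet{ma}. A \emph{dynamic} nature picks an element of $\calP_{s_t}$ after each history. \textbf{All our results hold under both conventions}: we prove upper bounds against a dynamic nature and lower bounds with a static one.

We use two classical facts \citep{iyengar,wiesemann}.
\begin{itemize}
\item[(F1)] For stationary $\pi$ the conventions agree, and $V_r^\pi(s)=\min_{P\in\calP}\sum_a\pi(a|s)[\beta r(s,a)+\gamma P(\cdot|s,a)^\top V_r^\pi]$.
\item[(F2)] The function $\sup_\pi V^\pi_r$ is the unique solution of the robust Bellman optimality equation and is attained by a stationary policy. It is also the ordinary optimal value function of some $P\in\calP$, namely the one formed by nature's minimax choice at each state.
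\end{itemize}

\subsection{Robust Constrained MDPs}
Given rewards $r_0,\dots,r_I:\calS\times\calA\to[0,1]$ and thresholds $d_1,\dots,d_I\in[0,1]$, write $V_i^\pi:=V^\pi_{r_i}(\mu)$ and $m:=I+1\ge2$. The problem is
\[
\OPT:=\sup_\pi\ V_0^\pi\qquad\text{s.t.}\qquad V_i^\pi\ge d_i,\quad i=1,\dots,I .
\]
For $\lambda\in\RR_+^m$ put $r_\lambda:=\sum_{i=0}^I\lambda_ir_i$. Let $U_\lambda:=\sup_\pi V^\pi_{r_\lambda}$, and let $U^0_\lambda$ be the normalized optimal value function of $r_\lambda$ in $P_0$. We write $\Delta_m$ for the simplex and $\spn(f):=\max f-\min f$.

\begin{definition}[Parameters]
Let $c\in(0,1]$ and $B\ge1$. An instance \emph{has parameters} $(\gamma,c,B,m)$ if $d_{\mathrm{TV}}(P(\cdot|s,a),P'(\cdot|s,a))\le c$ for all $s,a$ and $P,P'\in\calP$, and
\[
\spn(U_\lambda)\le\beta B,\qquad \spn(U^0_\lambda)\le\beta B\qquad\text{for all }\lambda\in\Delta_m .
\]
\end{definition}
The choice $B=1/\beta$ is always valid, so no instance is excluded. If in each model the agent can travel between any two states in expected time at most $B$, then this $B$ is valid for every $\gamma$.

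\subsection{Duality Gap of Robust Constrained MDPs}
A primal-dual method prices the constraints and solves one robust MDP. The corresponding dual value is
\begin{equation}\label{eq:dual}
D:=\inf_{\lambda\in\RR_+^I}\Big\{U_{(1,\lambda)}(\mu)-\sum_{i=1}^I\lambda_id_i\Big\}=\inf_{P\in\calP}\OPT(P),
\end{equation}
where $\OPT(P)$ is the optimum of the constrained MDP with known kernel $P$. For the second equality, use (F2), exchange the two infima, and apply linear programming duality in each model \citep{altman}. Thus $D$ is what an agent could guarantee if it were told the model in advance.

A sum of infima is at most the infimum of the sum. Hence $D$ is an upper bound on $\OPT$ and also on the Lagrangian dual of \citet{ma}, which keeps a separate worst case for each reward. We assume throughout that each model is feasible on its own, so that $D\in[0,1]$.

\begin{definition}[Duality gap]
The error of a policy and the duality gap of an instance are
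\[
\err(\pi):=\max\Big\{D-V_0^\pi,\ \max_{i\ge1}\,(d_i-V_i^\pi)\Big\},\qquad \calG:=\inf_\pi\err(\pi).
\]
Let $\calG^*(\gamma,c,B,m)$ be the supremum of $\calG$ over all instances with these parameters.
\end{definition}
This definition needs no Slater condition. Corollary~\ref{cor:slater} and Remark~\ref{rem:classical} translate our bounds to the difference $D-\OPT$.

\section{Robust Constrained RL Has a Duality Gap of Order $\rho$}\label{sec:gap}
\begin{theorem}\label{thm:gap}
Let $\gamma\ge1/2$, and let $\rho$ be given by \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] For all parameters, $\calG^*\le5\rho$.
\item[(b)] If $m\ge(100/\rho)^{11}$, then $\calG^*\ge\rho/5000$.
\item[(c)] For every $m\ge2$, we have $\calG^*\ge\min\{1,c/\beta,\beta B\}/5000$. If $c=1$, then also $\calG^*\ge\min\{1,(\beta B)^{1/3}\}/160$.
\end{enumerate}
The lower bounds hold for $(s,a)$-rectangular polytopes.
\end{theorem}
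Part (a) follows from Theorem~\ref{thm:alg}. We now describe the instance behind (b). The full proofs of (b) and (c) are in Appendix~\ref{app:gap}.

\subsection{Construction of the Extremal Instance}\label{sec:construction}
Fix $\epsilon\le1/100$, a rate $\alpha\in(0,1]$, and vectors $z^0,\dots,z^I\in\{\pm1\}^n$. We use rewards in $[-2,2]$. The map $r\mapsto(r+2)/4$ brings them into $[0,1]$ and divides spans and gaps by four.

\textit{(i) \textbf{Transitions}:} There is a start state, and one state $(j,\sigma)$ for each label $j\in[n]$ and sign $\sigma=\pm1$. Whatever the action, the state is unchanged with probability $1-\alpha$. Otherwise a uniform label and a sign are drawn.
\textit{(ii) \textbf{Robustness}:} Given the new label $j$, the sign has mean $\theta_j$. Nature chooses $\theta\in[-\epsilon,\epsilon]^n$ for each state and action, and $P_0$ has $\theta=0$.
\textit{(iii) \textbf{Rewards}:} In state $(j,\sigma)$ the agent may \emph{accept}, which gives $r_i=-\sigma z^i_j$. Accepting at the start state gives $0$. It may instead \emph{trade} for any label $j'$ and sign $\sigma'$, which gives $r_i=\sigma'z^i_{j'}-2\epsilon$.
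\textit{(iv) \textbf{Constraints}:} Every threshold is $-2\epsilon^2$.

\subsection{Analysis of the Duality Gap}\label{sec:analysis}
\paragraph{Dual Problem}
Fix $\lambda\in\Delta_m$ and let $x=\sum_i\lambda_iz^i$. If $\|x\|_\infty\ge2\epsilon$, the best trade earns a nonnegative reward. Otherwise, always accepting earns at least $-\epsilon\|x\|_\infty\ge-2\epsilon^2$. So $U_\lambda(\mu)\ge-2\epsilon^2$ for all $\lambda\in\Delta_m$, which gives $D\ge-2\epsilon^2$.

\paragraph{Primal Problem}
Against reward $i$, nature uses $\theta=\epsilon z^i$, and accepting then loses $\epsilon$ per step. Trading helps only if the agent can predict a coordinate of $z^i$ well enough to cover the fee. Each draw reveals about $\epsilon^2$ nats about $i$, and about $\alpha/\beta$ draws occur within the horizon. Appendix~\ref{app:gap} shows that for random $z^i$ every policy loses $\Omega(\epsilon)$ on some reward, as long as $\epsilon^2\alpha/\beta$ is small compared with $\ln m$.

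\paragraph{Balancing the Parameters}
The instance has diameter $\alpha\epsilon$ and unnormalized span at most $2\epsilon/\alpha$. With $\alpha=\max\{\beta,\epsilon/B\}$, the requirements become $\epsilon\le c/\beta$, $\epsilon^2\le cB$ and $\epsilon^3\lesssim\beta B\ln m$. These are the three terms of $\rho$.

\paragraph{Implications for Strong Duality}
The theorem decides when the gap disappears, for any number of constraints.
\begin{corollary}
Along any sequence of parameters with $\gamma\ge1/2$, we have $\calG^*\to0$ if and only if $\rho\to0$.
\end{corollary}
\begin{proof}
One direction is (a). For the other, suppose $\rho\ge\rho_0>0$. If $m\ge(100/\rho_0)^{11}$, apply (b). Otherwise $\beta B\ge\rho_0^3/(11\ln(100/\rho_0))$ and $c/\beta\ge\rho_0$, so (c) bounds $\calG^*$ below in terms of $\rho_0$ alone.
\end{proof}

\section{Solving Robust Constrained RL with Many Constraints}\label{sec:alg}
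\subsection{Algorithm Design}
A primal-dual method normally tunes its multipliers during training and then deploys a fixed policy. Algorithm~\ref{alg:amp}, the Adaptive Multiplier Policy (AMP), keeps tuning them along the deployed trajectory. It divides time into blocks of length $L$ and does three things in each block.
\begin{enumerate}
\item \textbf{Robust Planning:} It solves the unconstrained robust MDP with reward $r_\lambda$ and follows the resulting policy.
\item \textbf{Target Update:} It sets the objective target $d_0^k$ to the upper bound on $D$ certified by the current multiplier. The nonconvex minimization in \eqref{eq:dual} is never carried out.
\item \textbf{Multiplier Update:} It moves weight toward the rewards that have fallen behind their targets.
\end{enumerate}

\begin{algorithm}[t]
\caption{Adaptive Multiplier Policy}\label{alg:amp}
\KwIn{block length $L$}
$q\leftarrow1-\gamma^L$, \ $\eta\leftarrow\sqrt{2\ln m/q}$, \ $Z\leftarrow0\in\RR^m$\;
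\For{$k=0,1,2,\dots$}{
$\lambda^k_i\leftarrow e^{-\eta Z_i}/\sum_je^{-\eta Z_j}$ for $i=0,\dots,I$\;
Call the planner on $\lambda^k$ to get $(\pi_k,g_k)$\;
$d_0^k\leftarrow\min\{1,(g_k-\sum_{i\ge1}\lambda_i^kd_i)/\lambda_0^k\}$, and $d_i^k\leftarrow d_i$ for $i\ge1$\;
Follow $\pi_k$ for $L$ steps and set $R_i^k\leftarrow(\beta/q)\sum_{t<L}\gamma^tr_i(s_{kL+t},a_{kL+t})$\;
$Z\leftarrow Z+q\gamma^{kL}(R^k-d^k)$\;
}
\end{algorithm}

\subsection{Handling Small Uncertainty}\label{sec:small}
When $c$ is very small, two policies built from $P_0$ have better guarantees than AMP. The \emph{nominal policy} is an optimal stationary policy of the constrained MDP $P_0$. Let $y\in\RR^m$ be its vector of values in $P_0$.

The \emph{restarted policy} plans over a shorter horizon, so that model errors cannot accumulate. Fix $\gamma'\le\gamma$ and put $\beta'=1-\gamma'$. For each state $s$, a linear program finds a stationary policy $\pi_s$ whose normalized $\gamma'$-discounted values from $s$ in $P_0$ are at least $y_i-\beta'B$ for all $i$. Appendix~\ref{app:small} shows that one exists. The agent starts with $\pi_{s_0}$. After each step it switches, with probability $1-\gamma'/\gamma$, to the policy of its current state.

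\subsection{Global Guarantees}
\begin{assumption}[Planner]\label{ass:planner}
Given $\lambda\in\Delta_m$, the planner returns a stationary policy $\pi$ and a number $g$ with $V^\pi_{r_\lambda}(s)\ge U_\lambda(s)-\beta B$ for all $s$, and $U_\lambda(\mu)\le g\le U_\lambda(\mu)+\beta B$.
\end{assumption}
Such a planner always exists by (F2). Robust value iteration implements it with a number of Bellman updates polynomial in $1/\beta$.

\begin{theorem}\label{thm:alg}
Consider an instance with parameters $(\gamma,c,B,m)$.
\begin{enumerate}
\item[(a)] With a suitable block length, AMP has error at most $5(\beta B\ln m)^{1/3}$.
\item[(b)] The nominal policy has error at most $c/\beta$.
\item[(c)] If $\sqrt{cB}<c/\beta$, the restarted policy with $\beta'=\sqrt{c/B}$ has error at most $2\sqrt{cB}$.
\end{enumerate}
Hence one of these policies, selected from the parameters alone, satisfies
\[
V_0^\pi\ge D-5\rho\ge\OPT-5\rho\qquad\text{and}\qquad V_i^\pi\ge d_i-5\rho\quad(i\ge1).
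\]
Each of its actions requires a number of arithmetic operations and robust Bellman updates that is polynomial in the input size and $1/\beta$.
\end{theorem}

\begin{corollary}[Exact feasibility]\label{cor:slater}
Suppose each model $P\in\calP$ has a policy, possibly depending on $P$, that exceeds every threshold by $\zeta\ge5\rho$. Applying Theorem~\ref{thm:alg} with thresholds $d_i+5\rho$ gives a robustly feasible policy with $V_0^\pi\ge D-10\rho/\zeta$. In particular, $0\le D-\OPT\le10\rho/\zeta$.
\end{corollary}

For average rewards, let $\bar V_r^\pi:=\liminf_{T}\inf\frac1T\EE\sum_{t<T}r(s_t,a_t)$, where the inner infimum is over nature. Define $\bar D$ by the first expression in \eqref{eq:dual}, with $\sup_\pi\bar V^\pi_{r_{(1,\lambda)}}$ in place of $U_{(1,\lambda)}(\mu)$.

\begin{corollary}[Strong duality for average rewards]\label{cor:avg}
Suppose one value of $B$ is valid for all $\gamma$, and the constraints $\bar V^\pi_{r_i}\ge d_i$ are feasible. Put $d_0:=\bar D$. Then one policy satisfies, for every $T$ and every nature,
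\[
\frac1T\,\EE\sum_{t<T}r_i(s_t,a_t)\ \ge\ d_i-O\big((B\ln m/T)^{1/3}\big),\qquad i=0,\dots,I .
\]
This policy is feasible and optimal, and the optimal value equals $\bar D$.
\end{corollary}
These three results are proved in Appendix~\ref{app:alg}.

\subsection{Optimality among Polynomial-Time Algorithms}
Theorem~\ref{thm:gap} limits guarantees that are stated relative to $D$. An efficient algorithm might still come much closer to the true optimum. The next theorem, proved in Appendix~\ref{app:hard}, rules this out at the level of exponents.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$, and let $\psi$ be any one of $c/\beta$, $\sqrt{cB}$ and $(\beta B\ln m)^{1/3}$. Consider instances with given parameters, $B=1$, $(s,a)$-rectangular polytopes, and a feasible stationary policy. Suppose an algorithm produces, for each such instance, a policy with the following properties:
\begin{itemize}
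\item its constraint violation, and its suboptimality relative to the best feasible stationary policy, are $O(\psi^{1+\delta})$;
\item its first $T$ actions can be sampled in time polynomial in the input size, $1/\beta$ and $T$, including preprocessing.
\end{itemize}
Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\subsection{Discussion}
\paragraph{Comparison with \citet{ma}}
Fix $c$, $B$ and $m$, and let $\gamma\to1$. The residual in the RRPO guarantee diverges, while the bound of Theorem~\ref{thm:alg} tends to zero. On the other hand, Theorem~\ref{thm:hard} shows that a guarantee expressed through $c/(1-\gamma)$ alone cannot have a better exponent than theirs.

\paragraph{Limitations}
AMP calls its planner during deployment, once per block. We make no claim of optimal sample complexity. When $m$ is smaller than the polynomial in Theorem~\ref{thm:gap}(b), our bounds decide whether the gap vanishes but do not always give its exact order.

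\section{A Worked Example}
We revisit the two-state MDP of \citet{ma}. At the initial state $s_0$, one action stays and the other moves to $s_1$ with a probability in $[1/4,3/4]$. State $s_1$ always returns to $s_0$. The rewards $r_0$ and $r_1$ are the indicators of $s_0$ and $s_1$. Take $d_1=1/9$ and $\gamma\ge4/5$.

A stationary policy that tries to move with probability $x$ has
\[
V_0^\pi=\frac1{1+3\gamma x/4},\qquad V_1^\pi=\frac{\gamma x/4}{1+\gamma x/4}.
\]
It is feasible exactly when $\gamma x\ge1/2$, so the best stationary value is $8/11$ at every such $\gamma$. In each known model the agent can spend exactly $1/9$ of its discounted time in $s_1$, so $D=8/9$.

The identity $U_\lambda(s_1)=\beta r_\lambda(s_1)+\gamma U_\lambda(s_0)$ and its nominal version show that $B=1$ is valid. Each model has slack at least $1/18$. For $\gamma$ near one, Corollary~\ref{cor:slater} therefore gives a robustly feasible policy of value $8/9-O(\beta^{1/3})$. So memory closes the gap in this example, and stationary policies cannot.

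\section{Conclusion}
The quantity $\rho$ governs both the duality gap of robust constrained RL and the accuracy that polynomial-time algorithms can guarantee. Strong duality returns when the uncertainty is small, and it also returns when the horizon is long compared with $B\ln m$. In the second case the constrained problem reduces to a sequence of unconstrained robust MDPs. The exact order of the gap for few constraints and small $c$ remains open.

\appendix

\section{Extremal Instances: Proof of Theorem~\ref{thm:gap}(b,c)}\label{app:gap}
Several constructions use an event that occurs independently with probability $\alpha$ at each step. If $T\ge1$ is its waiting time, we write
\[
\varphi:=\EE\gamma^T=\frac{\alpha\gamma}{\beta+\alpha\gamma}.
\]
Under the weights $\beta\gamma^t$, the period between the $k$-th and $(k+1)$-th occurrences has expected weight $\varphi^k(1-\varphi)$.

\subsection{Supporting Lemma}
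A \emph{trading instance} consists of uncertain dynamics, a map $e:\calS\to\{0,\pm e_1,\dots,\pm e_n\}\subset\RR^n$, a number $\epsilon\le1/2$, and vectors $z^0,\dots,z^I\in\{\pm1\}^n$. Here $e_1,\dots,e_n$ is the standard basis. Each action has a component that does not affect the dynamics. This component either accepts, giving $r_i=\langle e(s),z^i\rangle$, or trades, giving $r_i=\pm z^i_j-2\epsilon$ for a chosen sign and coordinate. For $\lambda\in\Delta_m$ and $x=\sum_i\lambda_iz^i$, the best choice of this component gives, in every state,
\begin{equation}\label{eq:range}
r_\lambda\in\big[\|x\|_\infty-2\epsilon,\ \|x\|_\infty\big].
\end{equation}

\begin{lemma}\label{lem:avg}
Suppose the states are determined by the past actions and a random element $\omega$ that is independent of the agent's randomization. Suppose a law $Q$ of $\omega$ generates $P_0$, and for each $z\in\{\pm1\}^n$ a law $Q_z$ generates a model $P_z\in\calP$.

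Let $G$ be an event with $Q_z(G)=Q(G)\ge1-\nu$ for all $z$. Let $\bar z(\omega)\in[-\epsilon,\epsilon]^n$ have at most $n_1$ nonzero entries and vanish outside $G$. Assume that on $G$ the density of $Q_z$ with respect to $Q$ is
\[
W_z(\omega):=\prod_j\big(1+z_j\bar z_j(\omega)\big).
\]
Define $\Phi(\pi):=\EE_Q^\pi[\beta\sum_t\gamma^t\langle e(s_t),\bar z(\omega)\rangle]$. If $z^0,\dots,z^I$ are independent and uniform, then with probability at least $1/2$ all policies satisfy
\[
\min_iV_i^\pi\le\Phi(\pi)+3\nu+4\sqrt{n\exp(n_1\epsilon^2)/m}.
\]
\end{lemma}
\begin{proof}
The probability measures $Q_z$ and $W_zQ$ agree on $G$, and the rewards lie in an interval of length at most $3$. Evaluating reward $i$ in the model $P_{z^i}$ and averaging over $i$ gives
\[
\min_iV_i^\pi\le3\nu+\EE_Q^\pi\Big[\beta\sum_t\gamma^t\,\frac1m\sum_iW_{z^i}(\omega)\,r_i(s_t,a_t)\Big].
\]
For fixed $\omega$ and uniform $z$, we have $\EE W_z=1$, $\EE[W_zz_j]=\bar z_j$ and $\EE W_z^2\le\exp(n_1\epsilon^2)$. Define
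\[
\Xi:=\EE_Q\Big[\Big|\frac1m\sum_iW_{z^i}-1\Big|+\max_j\Big|\frac1m\sum_iW_{z^i}z^i_j-\bar z_j\Big|\Big].
\]
This quantity does not depend on $\pi$. Bounding the maximum by the Euclidean norm gives $\EE\Xi\le(1+\sqrt n)\sqrt{\exp(n_1\epsilon^2)/m}$. By Markov's inequality, $\Xi\le4\sqrt{n\exp(n_1\epsilon^2)/m}$ with probability at least $1/2$.

Replacing the averages over $i$ by their means changes the payoff by at most $\Xi$. After this replacement, accepting pays $\langle e(s_t),\bar z\rangle\ge-\epsilon$, while any trade pays at most $\epsilon-2\epsilon=-\epsilon$. So the payoff is at most $\Phi(\pi)$.
\end{proof}

\subsection{Many Constraints}
Use the instance of Section~\ref{sec:construction}, in which $e(j,\sigma)=-\sigma e_j$, with
\[
\epsilon=\rho/100,\qquad\alpha=\max\{\beta,\epsilon/B\},\qquad n_1=\lceil\alpha/\beta\rceil,\qquad n=\lceil n_1^2/\epsilon^2\rceil .
\]
Add to the state a counter of draws that stops at $n_1$. It affects neither the rewards nor nature's options, so $U_\lambda$ and $U^0_\lambda$ do not depend on it.

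\textbf{Parameters.} The diameter is $\alpha\epsilon=\max\{\beta\epsilon,\epsilon^2/B\}\le c$. The robust and nominal Bellman equations both have the form
\[
U(s)=\beta\max_ar_\lambda(s,a)+\gamma(1-\alpha)U(s)+\text{a constant independent of }s .
\]
By \eqref{eq:range}, $\spn(U)\le2\beta\epsilon/\alpha\le2\beta B$, which is at most $\beta B$ after rescaling.

\textbf{Primal value.} Let $P_z$ use $\theta=\epsilon z$ for the first $n_1$ draws and $\theta=0$ afterwards. Let $\omega$ list the times, labels and signs of all draws. Let $G$ be the event that the first $n_1$ labels are distinct. Its complement has probability at most $n_1^2/n\le\epsilon^2$, so we may take $\nu=\epsilon^2$.

On $G$, put $\bar z_j=\epsilon\sigma$ if $(j,\sigma)$ is among the first $n_1$ draws. Put $\bar z_j=0$ in all other cases. The hypotheses of Lemma~\ref{lem:avg} then hold.

On $G$ we have $\langle e(s_t),\bar z\rangle=-\epsilon$ while one of the first $n_1$ draws is current. Later draws have independent fair signs and contribute zero. Also $\varphi\ge1/3$, because $\alpha\ge\beta$ and $\gamma\ge1/2$, and $\varphi^{-n_1}\ge1+n_1\beta/\alpha\ge2$. Hence
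\[
\Phi(\pi)=-\epsilon\,Q(G)\,\varphi(1-\varphi^{n_1})\le-\epsilon/6+\epsilon^2 .
\]
To bound the sampling term, let $u=n_1\epsilon^2\le2\max\{\epsilon^2,\epsilon^3/(\beta B)\}\le10^{-3}\ln m$. Then $n\le2u^2\epsilon^{-6}\le2\exp(u)\epsilon^{-6}$. Since $m\ge\epsilon^{-11}$ and $\epsilon\le1/100$,
\[
n\exp(u)/m\le2\epsilon^{-6}m^{-0.998}\le2\epsilon^{4.97}\le\epsilon^4/16 .
\]
So for some choice of the $z^i$, every policy has $\min_iV_i^\pi\le-\epsilon/6+5\epsilon^2$.

\textbf{The gap.} By Section~\ref{sec:analysis}, $D$ and all thresholds are at least $-2\epsilon^2$. After rescaling, $\calG\ge(\epsilon/6-7\epsilon^2)/4\ge\epsilon/50$. This proves (b).

\subsection{One Constraint}
It suffices to prove (c) for $m=2$, since a constraint can be repeated.

For the first bound, use the same instance with $\epsilon=\min\{1,c/\beta,\beta B\}/100$, $\alpha=\beta$, $n=n_1=1$, $z^0=1$ and $z^1=-1$. The diameter and span bounds hold as before. In the proof of Lemma~\ref{lem:avg} we now have $\nu=\Xi=0$. So again $\calG\ge\epsilon/50$.

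\textbf{Construction for the second bound.} Let $\rho'=\min\{1,(\beta B)^{1/3}\}$ and $w=1/(2\lceil1/\rho'\rceil)\in[\rho'/4,\rho'/2]$. Put $\alpha=w/B$, $K=1/(4w^2)$ and $Y=\{-1,-1+2w,\dots,1\}$. There is a start state with zero rewards. The other states $(y,\sigma,k)$ consist of a mode $y\in Y$, a signal $\sigma\in\{-1,0,1\}$ and a counter $k\in[K+1]$.

An action requests a mode and chooses to play or abstain. The request is granted with probability $\alpha$, or with probability one at the start state. Otherwise the mode is unchanged. The counter records the number of granted requests and stops at $K+1$. Nature may choose any law for the next signal given the next mode and counter. In $P_0$ the signal is $0$.

Index the two rewards by $z=\pm1$. Abstaining pays $-w$, and playing pays $w|\sigma|-\sigma(z-y)$. The threshold is $0$. Rewards lie in $[-2,3]$, so rescaling divides spans and gaps by five.

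\textbf{Dual value and span.} Under $r_\lambda$, playing pays $w|\sigma|-\sigma(x-y)$, where $x\in[-1,1]$ is the $\lambda$-average of $z$. This is nonnegative in a mode with $|x-y|\le w$. Hence $U_\lambda(\mu)\ge0$ and $D\ge0$.

From any state the agent can abstain until it obtains such a mode, so $U_\lambda\ge-\beta w/\alpha=-\beta B$. In $P_0$ no reward after the first is positive, so $U_\lambda\le U^0_\lambda\le3\beta$. After rescaling, both spans are at most $\beta(B+3)/5\le\beta B$.

\textbf{Primal value.} Let $0=x_0,x_1,\dots,x_K$ be a simple random walk on $Y$, absorbed at $\pm1$. Draw $z\in\{\pm1\}$ with conditional mean $x_K$. Each realization of the walk defines a static model, with $\sigma=\operatorname{sign}(x_k-y)$ for $k\le K$ and $\sigma=0$ for $k=K+1$. The smaller of the two robust values is at most the expected value of reward $z$ in this random model.

While the counter equals $k\le K$, the history depends on the walk only through $x_0,\dots,x_k$. So in expectation we may replace $z$ by $x_k$. The resulting reward is never positive, and it is at most $-w$ whenever $x_k\ne y$. Rewards at counter $K+1$ are also nonpositive.

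The $k$-th mode is requested before $x_k$ has any effect. It therefore differs from $x_k$ with conditional probability at least $1/2$, unless $x_{k-1}$ is absorbed. Absorption has probability at most $\EE x_{k-1}^2\le4w^2(k-1)$, independently of the times at which requests are granted. The expected loss is thus at least
\[
\frac{\gamma w}2\sum_{k=1}^{K}\varphi^{k-1}(1-\varphi)\big(1-4w^2(k-1)\big)\ \ge\ \frac{\gamma w}2\Big(1-\frac{4w^2\alpha\gamma}\beta\Big)\ \ge\ \frac w8 .
\]
The first inequality extends the sum to all $k$, which adds only nonpositive terms. The second uses $w^3\le\beta B/8$ and $\gamma\ge1/2$. After rescaling, $\calG\ge w/40\ge\rho'/160$. \qed

\begin{remark}\label{rem:classical}
These bounds also apply to $D-\OPT$ with constant slack. In each rescaled instance there are numbers $d$ and $g$ such that every model can give all $m$ rewards value at least $d$, while every policy has $\min_iV_i^\pi\le d-g$. Add a free bit $o\in\{0,1\}$ to each action. Use $o$ as the objective, and use the $m$ constraint rewards $(r_i+1-o)/2$ with threshold $d/2+1/4$. The span does not increase, every model has slack $1/4$, and $D\ge1/2$. A feasible policy with objective $1/2-g'$ gives every original reward robust value at least $d-g'$, so $g'\ge g$. Hence $D-\OPT\ge g$.
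\end{remark}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\subsection{The Adaptive Multiplier Policy}
Put $b=\beta B$ and $\rho_3=(b\ln m)^{1/3}$. Every policy has error at most one, so assume $\rho_3\le1/5$. Let $q_*=b/\rho_3=\rho_3^2/\ln m\in[\beta,1)$. Choose the smallest $L$ with $q=1-\gamma^L\ge q_*$. Then $q\le q_*+\beta\le2q_*$. Fix any dynamic nature.

\textbf{Step 1: The targets are valid.} By \eqref{eq:dual} and homogeneity,
\[
g_k\ge U_{\lambda^k}(\mu)\ge\lambda^k_0D+\sum_{i\ge1}\lambda^k_id_i .
\]
Hence $D\le d_0^k\le1$. The definition of $d_0^k$ also gives $\langle\lambda^k,d^k\rangle\le g_k$.

\textbf{Step 2: Each block nearly meets its weighted target.} Let $f$ be the robust value function of $\pi_k$ for $r_{\lambda^k}$, and let $\bar U=\max_sU_{\lambda^k}(s)$. The span bound and Assumption~\ref{ass:planner} give $\bar U-2b\le f\le\bar U$ and $g_k\le\bar U+b$. Write $\EE_k$ for expectation given the history at the start of the block. Applying (F1) $L$ times,
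\[
\bar U-2b\le f(s_{kL})\le\EE_k\big[q\langle\lambda^k,R^k\rangle+(1-q)f(s_{(k+1)L})\big]\le q\,\EE_k\langle\lambda^k,R^k\rangle+(1-q)\bar U .
\]
So the vector $X^k:=R^k-d^k\in[-1,1]^m$ satisfies
\begin{equation}\label{eq:block}
\EE_k\langle\lambda^k,X^k\rangle\ge-2b/q-b\ge-3b/q .
\end{equation}

\textbf{Step 3: No reward falls far behind.} We use the exponential weights argument of \citet{freund}. Let $q_k=q\gamma^{kL}$, so that $\sum_kq_k=1$ and $\sum_kq_k^2\le q$. By Hoeffding's lemma, block $k$ increases $\ln\sum_ie^{-\eta Z_i}$ by at most $-\eta q_k\langle\lambda^k,X^k\rangle+\eta^2q_k^2/2$. This potential starts at $\ln m$ and is always at least $-\eta Z_i$. Therefore, on every trajectory and for every $i$,
\begin{equation}\label{eq:regret}
\sum_kq_kX^k_i\ge\sum_kq_k\langle\lambda^k,X^k\rangle-\frac{\ln m}\eta-\frac{\eta q}2=\sum_kq_k\langle\lambda^k,X^k\rangle-\sqrt{2q\ln m}.
\end{equation}
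Finally, $\sum_kq_kR_i^k=\beta\sum_t\gamma^tr_i(s_t,a_t)$. Taking expectations in \eqref{eq:regret} and using Step 1 and \eqref{eq:block},
\[
\err(\pi)\le3b/q+\sqrt{2q\ln m}\le3\rho_3+2\rho_3 .
\]
This proves (a).

\subsection{The Nominal and Restarted Policies}\label{app:small}
Since $P_0\in\calP$, we have $y_0\ge D$ and $y_i\ge d_i$ for $i\ge1$.

Let $f:\calS\to[0,1]$ be the normalized nominal value of a stationary policy at discount $\gamma'$. Replacing $P_0$ by any $P\in\calP$ changes the right side of its Bellman equation by at most $c$. By iteration, its value against any dynamic nature is at least $f-c/\beta'$. Taking $\gamma'=\gamma$ proves (b).

For (c), the hypothesis gives $\beta<\beta'\le1$. We first show that $\pi_s$ exists. Fix $\lambda\in\Delta_m$. Let $M$ and $r$ be the transition matrix and reward vector of a stationary policy that is optimal for $r_\lambda$ in $P_0$ at discount $\gamma$. Then $\beta r=(\mathrm{Id}-\gamma M)U^0_\lambda$. The value of this policy at discount $\gamma'$ is
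\[
\beta'(\mathrm{Id}-\gamma'M)^{-1}r=\frac{\beta'}\beta U^0_\lambda-\frac{\beta'-\beta}\beta\,\big[\beta'(\mathrm{Id}-\gamma'M)^{-1}M\big]U^0_\lambda .
\]
The bracketed matrix is stochastic and $\spn(U^0_\lambda)\le\beta B$. So every entry is at least $\max U^0_\lambda-\beta'B\ge\langle\lambda,y\rangle-\beta'B$. Apply the minimax theorem to $\Delta_m$ and the polytope of $\gamma'$-discounted occupancy measures from $s$. It yields one occupancy measure with values at least $y_i-\beta'B$ for all $i$, and this measure defines $\pi_s$.

Let $0=\tau_0<\tau_1<\cdots$ be the restart times. A segment lasts more than $t$ steps with probability $(\gamma'/\gamma)^t$. Given the past at $\tau_k$, the expected $\gamma$-discounted sum of $r_i$ over the segment is therefore an unnormalized $\gamma'$-discounted value of $\pi_{s_{\tau_k}}$. It is at least $(y_i-\beta'B-c/\beta')/\beta'$. Moreover,
\[
\sum_k\EE\gamma^{\tau_k}=1+(1-\gamma'/\gamma)\gamma/\beta=\beta'/\beta .
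\]
Hence $V_i^\pi\ge y_i-\beta'B-c/\beta'=y_i-2\sqrt{cB}$, which proves (c).

These two policies need at most $|\calS|+1$ linear programs. AMP needs one planner call per block and $O(m)$ bookkeeping operations per step. \qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:slater}]
In each model, mix an optimal occupancy measure with one of slack $\zeta$, giving the latter weight $5\rho/\zeta$. The mixture meets the thresholds $d_i+5\rho$ and loses at most $5\rho/\zeta$ in the objective. By \eqref{eq:dual}, the tightened instance has dual value at least $D-5\rho/\zeta$. Now apply Theorem~\ref{thm:alg} and use $\zeta\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
The map $r\mapsto\bar V_r^\pi$ is superadditive and positively homogeneous. So every feasible policy has objective at most $\bar D$, and $\bar D\in[0,1]$.

Use epochs of lengths $N=1,2,4,\dots$. In epochs with $N<2B\ln m$, act arbitrarily. In the others, let $L\in[1,N]$ be the largest power of two not exceeding $(B^2N/\ln m)^{1/3}$. Restart AMP with three changes. The planner uses $\beta=1/L$. The target uses $g_k+B/L$ in place of $g_k$. Finally, $R^k$ is the plain block average, and every block has weight $q_k=q=L/N$.

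Keep the notation of Step 2. In the model given by (F2), summing the Bellman inequalities shows that no policy has long-run average $r_{\lambda^k}$ above $\bar U$. Hence
\[
\lambda_0^k\bar D+\sum_{i\ge1}\lambda_i^kd_i\le\bar U\le g_k+B/L\le\bar U+2B/L .
\]
It follows that $d_0^k\ge\bar D$ and $\langle\lambda^k,d^k\rangle\le\bar U+2B/L$. Summing (F1) over the block gives
\[
\EE_k\langle\lambda^k,R^k\rangle\ge\min f-\spn(f)\ge\bar U-4B/L .
\]
Inequality \eqref{eq:regret} holds for every initial sequence of blocks. So on any prefix of the epoch, the expected total shortfall of each reward is at most
\[
6BN/L+\sqrt{2LN\ln m}+L=O\big(N^{2/3}(B\ln m)^{1/3}\big).
\]
The same order bounds the shortfall in the short epochs. Summing over the epochs that begin before time $T$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We reduce from 3-SAT. The agent is repeatedly asked to declare an assignment and then answer a query about it. Consistent answers are insensitive to the model, while inconsistent ones cause a loss that is linear in the uncertainty.

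\subsection{Construction}
Take a formula with $v$ variables and $M$ clauses. We may assume it is larger than any fixed constant. Fix an integer $C\ge3+3/\delta$ and put
\[
h=v+5,\quad K=96Mv^2h,\quad \epsilon=K^{-C},\quad \alpha=h\epsilon,\quad p=\frac1{2v}.
\]
Let $R=\lfloor1/(2v\epsilon^2)\rfloor$ if $\psi=(\beta B\ln m)^{1/3}$, and let $R=1$ otherwise. Set
\[
\gamma=\frac R{R+\epsilon},\qquad N=R^2/\epsilon^2,\qquad n=2vN,\qquad m=\epsilon^{-11}.
\]
We build a trading instance whose coordinates are pairs $(j,\ell)$ of a label $j\in[N]$ and a literal $\ell$. The vectors $z^i$ are drawn independently and uniformly, and all thresholds are $0$. Rewards are rescaled as in Section~\ref{sec:construction}.

The process runs in rounds of $h$ stages, starting at stage $0$. At each time step it leaves its stage with probability $\alpha$, and otherwise the state is unchanged. Only the action at the step of leaving affects the dynamics.
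\begin{itemize}
\item On leaving stage $0$, a label $j\in[N]$ and a sign $\sigma$ are drawn uniformly. A register is set to empty.
\item On leaving stage $k\in[v]$, the agent \emph{declares} a literal $\ell_k$ of variable $k$. If the register is empty, an \emph{audit} writes $\ell_k$ into it with a probability that nature chooses in $[p(1-\epsilon),p(1+\epsilon)]$. In $P_0$ this probability is $p$. This is the only uncertainty.
\item On leaving stage $v+1$, a clause is drawn uniformly.
\item On leaving stage $v+2$, the agent names a literal of that clause, which is written into the register if it is still empty. Then a variable $\kappa\in[v]$ is drawn uniformly.
\item On leaving stage $v+3$, the agent \emph{answers} with a literal $\ell'$ of variable $\kappa$. If the register holds a literal of that variable, then $\ell'$ is forced to equal it.
\item During stage $v+4$ we have $e(s)=\sigma e_{(j,\ell')}$. At all other stages $e(s)=0$. Leaving this stage starts a new round.
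\end{itemize}
The state stores the stage, $j$, $\sigma$, the register, and the latest clause, variable or answer. These are cleared at stage $0$. It also stores a round counter that stops at $R+1$. The size of the instance and $1/\beta$ are polynomial in $vM$.

\subsection{Parameters and Feasibility}
The diameter is at most $2\alpha p\epsilon\le c:=h\epsilon^2$.

For the span we may drop the counter, which affects neither the rewards nor nature's options. Then stage $0$ is a single state $s_*$, reached from any state at a time $T$ with $\EE T\le h/\alpha$. In any fixed model, an optimal policy for $r_\lambda$ and its value function $U$ satisfy
\[
U(s)-U(s_*)=\EE\Big[\beta\sum_{t<T}\gamma^t\big(r_\lambda(s_t,a_t)-U(s_*)\big)\Big].
\]
These rewards and $U(s_*)$ all lie in the interval \eqref{eq:range}. So $\spn(U)\le2\beta\epsilon h/\alpha=2\beta$. By (F2), $B=1$ is valid after rescaling.

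We have $\sqrt{cB}=\sqrt h\,\epsilon$. If $R=1$, then $c/\beta\le2h\epsilon$. For the other choice of $R$, we have $\beta\ln m\le44Cv\epsilon^3\ln K$. In all three cases $\psi\le K\epsilon$. By the choice of $C$, an error $O(\psi^{1+\delta})$ is therefore at most $\epsilon/K$ in the units before rescaling.

Suppose the formula is satisfiable, and fix a satisfying assignment. Consider the stationary policy that always accepts, and that declares, names and answers only true literals. Its answer is the true literal of $\kappa$, whatever audits occur. The joint law of the stage times, labels, signs and queried variables does not depend on nature. Since each sign is fair, every reward has value exactly $0$. This policy is therefore feasible, and the assumed algorithm returns a policy $\pi$ with
\begin{equation}\label{eq:good}
\min_iV_i^\pi\ge-\epsilon/K .
\end{equation}

\subsection{Extracting a Satisfying Assignment}
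Let $P_z$ audit a declared literal $\ell$ with probability $p(1-\epsilon\sigma z_{(j,\ell)})$ in the first $R$ rounds, and with probability $p$ afterwards. Let $\omega$ contain all stage times, labels, signs, clauses and queried variables. For each round and each literal $\ell$, let it also contain a coin $\xi_\ell\in\{0,1\}$. This coin is read, and decides the audit, only if $\ell$ is declared while the register is empty. Under $Q$ the coins are independent with mean $p$. Under $Q_z$ they are conditionally independent, with means equal to the audit probabilities of $P_z$.

Let $G$ be the event that the first $R$ labels are distinct, so that $Q(G)\ge1-\epsilon^2$. On $G$, for each of these rounds and each literal, put
\[
\bar z_{(j,\ell)}=\epsilon\sigma\,\frac{p-\xi_\ell}{1-p},
\]
and let all other entries be zero. The likelihood ratio of the corresponding coin is $1+z_{(j,\ell)}\bar z_{(j,\ell)}$. So Lemma~\ref{lem:avg} applies with $\nu=\epsilon^2$, $n_1=2vR\le\epsilon^{-2}$ and $n\le\epsilon^{-6}$. With probability at least $1/2$ over the $z^i$, all policies satisfy
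\begin{equation}\label{eq:phi}
\min_iV_i^\pi\le\Phi(\pi)+4\epsilon^2 .
\end{equation}

From now on, all probabilities are under $Q$ and $\pi$. Let $\tau$ be an independent time with $\Pr(\tau=t)=\beta\gamma^t$, so that $\Phi(\pi)=\EE\langle e(s_\tau),\bar z\rangle$. Let $F$ be the event that $\tau$ lies in the last stage of one of the first $R$ rounds. Here $\varphi=hR/(hR+1)$, so
\[
\Pr(F)\ge R(1-\varphi)\varphi^{hR}\ge\frac1{6h}.
\]
A later round contributes to $\Phi(\pi)$ only if its label repeats one of the first $R$ labels. All later rounds together thus contribute at most $\epsilon R/N\le\epsilon^3$.

Condition on $\tau$, the stage times and the labels, and suppose that $F\cap G$ holds. In the round containing $\tau$,
\[
\langle e(s_\tau),\bar z\rangle=\epsilon\,\frac{p-\xi_{\ell'}}{1-p}.
\]
Let $E$ be the event that the register was empty when $\ell_\kappa$ was declared. We use three observations.
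\begin{itemize}
\item Each coin is independent of the past when it is read, and $\kappa$ is drawn independently. Hence $\EE[\mathbf 1_E(p-\xi_{\ell_\kappa})]=0$.
\item Outside $E\cap\{\ell'=\ell_\kappa\}$ the coin $\xi_{\ell'}$ has not been read, so its conditional mean is $p$.
\item On $E\cap\{\ell'\ne\ell_\kappa\}$ we have $\xi_{\ell_\kappa}=0$, since an audit would have forced the answer.
\end{itemize}
Together they give
\[
\EE[p-\xi_{\ell'}]=\EE\big[\mathbf 1_{E\cap\{\ell'=\ell_\kappa\}}(p-\xi_{\ell_\kappa})\big]=-p\,\Pr(E,\ \ell'\ne\ell_\kappa).
\]
Suppose the round has no audit and the declared assignment is not satisfying. With probability at least $1/M$ the drawn clause is violated, and then the register receives a literal that contradicts a declaration. With a further probability $1/v$ its variable is queried. In that case $E$ holds and $\ell'\ne\ell_\kappa$.

Now remove the conditioning. Let $\chi$ be the probability that $F$ holds and the assignment declared in the current round is satisfying. A round has no audit with probability $(1-p)^v\ge1/2$, independently of the stage times. Using $p/(Mv)=48h/K$, we obtain
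\[
\Phi(\pi)\le\epsilon^3-\frac{\epsilon p}{Mv}\Big(\frac1{12h}-\epsilon^2-\chi\Big)\le2\epsilon^3-\frac\epsilon K\,(4-48h\chi).
\]
Combine this with \eqref{eq:good}, \eqref{eq:phi} and $4\epsilon^2+2\epsilon^3\le\epsilon/K$. The result is $\chi\ge1/(24h)$.

So we draw the $z^i$, run the algorithm, and simulate its policy in $P_0$ for $\lceil\ln(48h)/\beta\rceil$ steps, checking each declared assignment. The time $\tau$ exceeds this bound with probability at most $1/(48h)$. If the formula is satisfiable, we therefore find a satisfying assignment with probability at least $1/(96h)$. We stop any run that exceeds the algorithm's polynomial time bound, and we never accept an unsatisfiable formula. Repeating $O(h)$ times puts 3-SAT in $\mathsf{RP}$. \qed

\end{document}
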